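# Provable Benefits of Even Group Sizes for Policy Learning from Human Choices in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2023) describe a human annotator by a monotone bias and a symmetric noise whose shape may depend on the reward. We ask what can be learned when this annotator is shown $K$ actions and names the best one. In offline contextual bandits, the answer depends on the parity of $K$. For odd $K$, the optimal policy is not identifiable, even if the annotator is known and data from several odd group sizes are pooled. For even $K$, it can be learned without any knowledge of the annotator. For an unbiased annotator, $S$ states and concentrability coefficient $C^\star$, the minimax suboptimality is then $(S(C^\star)^K/n)^{1/(2K-2)}$, up to a logarithmic factor in $C^\star$. We also determine the minimax rate in $n/S$, under any continuous monotone bias, when the annotator ranks the best $m$ of the $K$ actions.

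## 1 Introduction

When a reward function is hard to write down, it is often learned from people, and the designer must decide what to ask them. An annotator can rate one action, compare two, pick the best of several, or rank a few. Larger groups are attractive because one answer appears to settle many comparisons. Theory supports this view when all actions share one noise distribution, as in the Plackett–Luce model (Saha and Gopalan, 2020; Lee et al., 2025).

Ji et al. (2023) argue that human noise is less uniform. In their rating model, an action with reward $r$ receives the score $h(r,\epsilon)$. The mean score is an increasing distortion of $r$, and the fluctuation around it is symmetric, with a shape that may change with $r$. They describe preference feedback as the choice of a favorite from a group. Their analysis of preferences, however, treats only pairs, and it carries over the annotator's bias but not the annotator's noise. This leaves a basic question: *if this annotator picks the highest-scoring of $K$ actions, can the optimal policy still be learned?*

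For $K=2$, symmetry ensures that the better action wins more often. For $K\ge3$, a worse but noisier action can collect more first places. The issue is whether any method can separate reward from noise.

We show that this is possible exactly when $K$ is even. For odd $K$, we construct two bandits that have opposite optimal actions and generate identically distributed data. For even $K$, an alternating sum of choice probabilities always has the sign of the reward gap. This gives an algorithm with rate $n^{-1/(2K-2)}$. We prove that this exponent and the algorithm's $(C^\star)^K$ dependence on coverage are both optimal. Finally, we find the exact exponent for top-$m$ rankings for every $K$ and $m$.

### 1.1 Related Works

**Policy learning from human feedback.** Rashidinejad et al. (2021) study offline bandits under single-policy concentrability, and Zhu et al. (2023) analyze pairwise and $K$-wise data under the Plackett–Luce model. Lee et al. (2025) show that longer rankings help in that model. Saha and Gopalan (2020) and Alovisetti et al. (2026) treat winner and ranking feedback beyond Plackett–Luce, with a noise distribution common to all items. The slow rates and the parity effect below do not occur when the noise distribution is common (Section 5.2).

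**Identification in discrete choice.** It is classical that symmetric noise lets binary choices reveal the better option (Manski, 1975; Alós-Ferrer et al., 2021). Thurstone (1945) observed that dispersion attracts first choices in larger sets. Komarova (2026) shows that, under quantile restrictions, the same multinomial probabilities can arise from opposite rankings. Cherapanamjeri et al. (2025) identify a correlated probit model from pairs and triples together. Our impossibility result holds with independent symmetric noise and with all group compositions observed. To our knowledge, the positive result for even $K\ge4$ and the minimax exponents are new.

**Techniques.** Repeated alternatives with independent noise appear in Yellott (1977). Our statistic is an odd-power relative of the two-sample functional $\int(F-G)^2\,d(F+G)$ of Lehmann (1951). The lower bounds combine moment matching with Assouad's method (Tsybakov, 2009). For rankings, we also use iterated integrals (Chen, 1957) and Chow's theorem (Chow, 1939).

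**Notation.** The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,c'$ denote positive constants that may change between lines. They depend only on the group size and the noise parameters $q,V$ defined below.

## 2 Preliminaries

### 2.1 Contextual bandit

A contextual bandit has $S$ states, $A\ge2$ actions, a state distribution $\rho$, and an unknown reward $r(s,a)\in[0,1]$. With $\pi^\star$ an optimal deterministic policy,
$$\mathrm{SubOpt}(\pi)=\mathbb E_{s\sim\rho}\big[r(s,\pi^\star(s))-r(s,\pi(s))\big].$$

### 2.2 Offline policy learning

The learner receives $n$ independent samples. Each consists of a state $s\sim\rho$, a group of $K\ge2$ actions drawn independently from an unknown behavior policy $\mu(\cdot|s)$, and the annotator's report on that group. A group may contain an action more than once. We use single-policy concentrability with a coefficient $C^\star\ge2$.

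**Assumption 1.** *$\mu(\pi^\star(s)|s)\ge1/C^\star$ for every $s$.*

## 3 Human Choice Models

Given a state $s$ and a group $(a_1,\dots,a_K)$, the annotator forms hidden scores $h(r(s,a_k),\epsilon_k)$ with independent $\epsilon_k\sim\mathcal N(0,1)$. A *top-$m$ report* lists the positions of the $m$ highest scores in order, where $1\le m\le K-1$. We call the case $m=1$ a *choice*. Write $\bar h(r)=\mathbb E\,h(r,\epsilon)$.

**Condition 1.** The function $\bar h$ is continuous and strictly increasing, with $\bar h(0)=0$ and $\bar h(1)=1$.

**Condition 2.** For each $r$, the function $h(r,\cdot)$ is a nonconstant polynomial of degree at most $q$. The variable $h(r,\epsilon)-\bar h(r)$ is symmetric and has variance at most $V^2$.

These are the first two conditions and the variance bound of Ji et al. (2023), with continuity and a normalization added and ties excluded. The bias enters our results through the modulus of continuity of $\bar h^{-1}$:
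$$\omega(x)=\sup\{r-r':\ r,r'\in[0,1],\ \bar h(r)-\bar h(r')\le x\}.$$

**Remark 1.** An unbiased annotator has $\omega(x)=x$ on $[0,1]$. The quadratic bias $\bar h(r)=r^2$ of Ji et al. gives $\omega(x)=\sqrt x$. We do not need their Condition 3, under which $\omega$ is comparable to $\bar h^{-1}$.

For a fixed $\bar h$, the minimax suboptimality is
$$\mathfrak R_n(K,m)=\inf_{\widehat\pi}\ \sup_{\rho,r,\mu,h}\ \mathbb E\,\mathrm{SubOpt}(\widehat\pi).$$
The supremum is over instances that satisfy Assumption 1 and annotators with mean $\bar h$ that satisfy Condition 2.

**Example of Human Choice.** Consider the limiting case in which action $a$ has a noiseless score and beats a noisy action $b$ with probability $p>1/2$. Then $a$ is chosen from $(a,b,b)$ with probability $p^2$, and $b$ is chosen from $(b,a,a)$ with probability $1-p$. At $p=(\sqrt5-1)/2\approx0.618$, these probabilities are equal. Choices among three then treat the two actions symmetrically, although $a$ is better.

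## 4 Results for Human Choice

Fix a state and two actions $a,b$ with score distribution functions $F_a,F_b$, and let $M=(F_a+F_b)/2$. Let $p_s(z)$ be the probability that the last position is chosen from the group $z$. Expanding the integral below gives
$$\Psi_s(a,b):=\frac12\sum_{z\in\{a,b\}^K}(-1)^{\#\{k\le K-1:\,z_k=a\}}\,p_s(z)=\int(F_b-F_a)^{K-1}\,dM.\tag{1}$$
We set $\Psi_s(a,a)=0$.

For odd $K$, this statistic is symmetric in $a$ and $b$. For even $K$, it is antisymmetric, and we will show that it has the sign of $r(s,a)-r(s,b)$, even though $F_b-F_a$ may change sign many times. Algorithm 1 selects the action whose worst estimated defeat is smallest.

> **Algorithm 1: Alternating comparison for contextual bandits**
>
> **Input:** the dataset and $C^\star$. For each state $s$:
>
> 1. Let $\widehat\mu(a|s)$ be the fraction of samples at $s$ whose first action is $a$. Set $\mathcal B_s=\{a:\widehat\mu(a|s)\ge1/(2C^\star)\}$.
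> 2. Estimate each $p_s(z)$ by its empirical frequency, using $0$ if $z$ is unobserved. Substitute into (1) to obtain $\widehat\Psi_s$.
> 3. Return $\widehat\pi(s)\in\arg\min_{b\in\mathcal B_s}\max_{a\in\mathcal B_s}\widehat\Psi_s(a,b)$. If $s$ is unobserved or $\mathcal B_s$ is empty, return any action.

We first give the lower bounds. All of them hold even if the learner is told $h$, $\rho$ and $\mu$. In each, $q_0$ is a finite degree that depends only on the group size.

### 4.1 Lower Bounds under Full Coverage

The results in this subsection need only two actions, sampled uniformly.

**Theorem 1.** *Fix an odd $\bar K\ge3$ and let $q\ge q_0(\bar K)$. For every $\bar h$, there are an annotator $h$ and two reward functions on one state and two actions such that:*

1. *the two reward functions have opposite optimal actions, and both reward gaps are at least $c$;*
2. *for every odd $K\le\bar K$ and every group of size $K$, the choice has the same distribution under both.*

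*Consequently, $\mathfrak R_n(K,1)\ge c/2$ for all $n$ and all odd $3\le K\le\bar K$.*

The second property holds group by group. Pooling these group sizes or selecting the groups adaptively therefore does not help.

**Theorem 2.** *Let $K$ be even, $q\ge q_0(K)$ and $n\ge S$. For every $\bar h$,*
$$\mathfrak R_n(K,1)\ge c\,\omega\big((S/n)^{1/(2K-2)}\big).$$

**Proof sketch.** Take $F_b=\Phi$ and $F_a=\Phi+\delta u$. The choice probabilities depend on $u$ only through $\delta^d\int u^d\Phi^{K-1-d}\varphi$ for $1\le d\le K-1$. To first order, a symmetric change of noise shape corresponds to an odd function $u$. We show that odd functions move all these integrals independently, so a change of shape can exactly cancel a change of mean. The only exception is $\int u^{K-1}\varphi$ for even $K$, which vanishes on every odd $u$. It leaves a signal of order $\delta^{K-1}$.

For the smallest groups, Gaussian noise with reward-dependent variance is enough.

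**Proposition 1.** *Let $q\ge1$ and $n\ge S$. Then $\mathfrak R_n(3,1)\ge c$, and $\mathfrak R_n(K,1)\ge c\,\omega((S/n)^{1/6})$ for every $K\ge4$.*

### 4.2 Lower Bound under Partial Coverage

The statistic (1) discards every group that contains a third action. The next result shows that, in the worst case, such groups carry no information.

**Theorem 3.** *Let $K$ be even, $q\ge q_0(K)$, $A\ge3$ and $\bar h(r)=r$. For $n\ge S(C^\star)^K$,*
$$\mathfrak R_n(K,1)\ge c\left(\frac{S(C^\star)^K}{n}\right)^{1/(2K-2)}.$$

The same constructions show that repeated actions are necessary.

**Corollary 1.** *Let $K\ge3$, $q\ge q_0(K)$ and $\bar h(r)=r$. Suppose that $A=K$ and every group consists of $K$ distinct actions. Then every learner that observes choices has worst-case expected suboptimality at least $c$, for all $n$.*

### 4.3 Upper Bound without Knowledge of the Annotator

**Theorem 4.** *Let $K$ be even. Under Assumption 1 and Conditions 1 and 2, for every $q\ge1$, Algorithm 1 satisfies*
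$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\le c'\,\omega\left(\left(\frac{S(C^\star)^K\log C^\star}{n}\right)^{1/(2K-2)}\right).$$

The algorithm does not use $h$, $\bar h$, $q$ or $V$, and the bound does not depend on $A$. It matches Theorem 2 up to a constant for fixed $C^\star$, and it matches Theorem 3 up to the logarithm of $C^\star$. For the quadratic bias, our results read as follows.

**Corollary 2.** *Let $\bar h(r)=r^2$, $q\ge1$ and $n\ge S$, and fix $C^\star$. For $K=2$, $3$ and $4$, the order of $\mathfrak R_n(K,1)$ is $(S/n)^{1/4}$, $1$ and $(S/n)^{1/12}$, respectively.*

## 5 Comparison with Other Forms of Feedback

### 5.1 Top-$m$ Rankings

We now ask how much is gained when the annotator also reports the runners-up. Let $\kappa$ be the smallest positive odd integer with
$$\kappa\ge K-2m+1.$$
Exclude the case of odd $K$ with $m=1$, which Theorem 1 settles. Put
$$N=K-m,\qquad \ell=N-\kappa,\qquad K'=N+1+\ell.$$
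Then $\ell\ge0$ and $2\le K'\le K$.

Let $\mathcal E$ be the event that position $N+1$ scores above positions $1,\dots,N$ and below positions $N+2,\dots,K'$. This event forces position $N+1$ into the top $m$, so the report determines whether it occurred. Redefine $p_s(z)$ as the probability of $\mathcal E$ given that the first $K'$ actions are $z$. The analogue of (1) is
$$\Psi_s(a,b):=\frac1{2^{2\ell+1}}\sum_{z\in\{a,b\}^{K'}}(-1)^{\#\{k\le\kappa:\,z_k=a\}}p_s(z)=\int(F_b-F_a)^\kappa M^\ell(1-M)^\ell\,dM.\tag{2}$$

**Theorem 5.** *Suppose that $m\ge2$ or $K$ is even. For $q\ge q_0(K)$, $n\ge S$ and every $\bar h$,*
$$c\,\omega\left(\Big(\frac Sn\Big)^{1/(2\kappa)}\right)\le\mathfrak R_n(K,m)\le c'\,\omega\left(\Big(\frac{S(C^\star)^{K'}\log C^\star}{n}\Big)^{1/(2\kappa)}\right).$$
*The upper bound holds for all $q$ and is attained by Algorithm 1 with (2) in place of (1).*

The table lists the minimax exponent of $S/n$ for an unbiased annotator. An entry $0$ means that consistent learning is impossible.

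| | $K=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|
| $m=1$ | 1/2 | 0 | 1/6 | 0 | 1/10 | 0 | 1/14 |
| $m=2$ | – | 1/2 | 1/2 | 1/6 | 1/6 | 1/10 | 1/10 |
| $m=3$ | – | – | 1/2 | 1/2 | 1/2 | 1/6 | 1/6 |

### 5.2 Ratings and Reward-Independent Noise

For ratings, Ji et al. (2023, Section 4.3) give a bound of order $\bar h^{-1}(n^{-1/2})$, up to logarithms. Ordinal feedback from the same annotator reaches this exponent exactly when $\kappa=1$. Among choices with a single group size, only pairs do so.

The loss comes from the dependence of the noise on the reward. If the noise distribution is common to all actions, then $F_b-F_a$ has constant sign. The proof of Lemma 4 then shows that the observable quantity $\int(F_b-F_a)M^{K-2}dM$ is at least a constant times the gap in mean scores. The exponent $1/2$ is therefore attainable for every $K$.

## 6 Conclusion

For the annotator of Ji et al. (2023), choices among $K$ actions determine the optimal policy exactly when $K$ is even, and larger even groups lead to slower worst-case rates. We have found the minimax exponent for every group size and ranking depth once the noise degree is large enough. We have not determined the least such degree for general $K$. It also remains open whether the factor $\log C^\star$ is necessary, and what the optimal power of $C^\star$ is when $m\ge2$.

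## A Additional Notation

Let $L^1_0=\{\nu\in L^1(\mathbb R):\int\nu=0\}$. For $\nu\in L^1_0$, write $u(x)=\int_{-\infty}^x\nu$. For a polynomial $p$, put $\nu_p=-(p\varphi)'$. For odd $q$, let $\mathcal O_q$ be the space of odd polynomials of degree at most $q$.

Consider a map $G:L^1_0\to\mathbb R^D$ each of whose coordinates is a bounded multilinear form evaluated at $(\nu,\dots,\nu)$. We call $G$ *flexible* if, for some odd $q_0$, the polynomial map $p\mapsto G(\nu_p)$ on $\mathcal O_{q_0}$ has a surjective derivative at some point. The empty map, with $D=0$, is flexible with $q_0=1$.

The probability of a report $y$ is a bounded multilinear function of the $K$ score densities. Suppose that action $a$ has density $\varphi+\delta\nu$, action $b$ has density $\varphi$, and any other action has a fixed density. For a given group,
$$\mathbb P(y)=\sum_I\delta^{|I|}\,T_{y,I}(\nu).\tag{3}$$
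Here $I$ ranges over subsets of the positions occupied by $a$. The term $T_{y,I}$ uses $\nu$ at the positions in $I$, which we call *marked*, and $\varphi$ at the other positions of $a$.

## B Supporting Lemmas

The first lemma hides a change of mean behind a symmetric change of shape.

**Lemma 1.** *If $G$ is flexible, there are $\eta,\delta_0\in(0,1)$ and $B<\infty$ with the following property. For each $\delta\in(0,\delta_0]$, there are strictly increasing $P_+,P_-\in\mathcal O_{q_0}$ with $\operatorname{Var}P_\pm(\epsilon)\le4$ such that $P_\pm(\epsilon)\pm\eta\delta$ has density $\varphi+\delta\nu_\pm$, where*
$$\|\nu_\pm\|_1\le B\qquad\text{and}\qquad G(\nu_+)=G(\nu_-).$$

*Proof.* The points with surjective derivative are dense in $\mathcal O_{q_0}$, because some maximal minor of the Jacobian is a nonzero polynomial. Choose such a point $p_0$ with a positive coefficient of $x^{q_0}$. By the inverse function theorem, there is a continuous family $p_\theta\in\mathcal O_{q_0}$, indexed by a closed ball $\{|\theta|\le\theta_0\}\subset\mathbb R^D$, such that
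$$G(\nu_{p_\theta})=G(\nu_{p_0})+\theta$$
and every $p_\theta$ has a positive coefficient of $x^{q_0}$.

On the compact family $\mathcal P=\{p_\theta+\zeta:|\theta|\le\theta_0,\ |\zeta|\le1\}$, the derivatives $p'$ are uniformly bounded below on $\mathbb R$. For small $\delta\ge0$, the map $\psi(x)=x+\delta p(x)$ therefore satisfies $\psi'\ge1/2$ and $\operatorname{Var}\psi(\epsilon)\le4$. Let $f_{\delta,p}$ be the density of $\psi(\epsilon)$. Differentiating $\Phi\circ\psi^{-1}$ gives
$$\partial_\delta f_{\delta,p}(y)=-\frac{(\varphi p/\psi')'(x)}{\psi'(x)},\qquad x=\psi^{-1}(y).$$
For each $y$, this is continuous in $(\delta,p)$. Its $L^1$ norm is $\int|(\varphi p/\psi')'|$, which is also continuous, by dominated convergence. By the Riesz–Scheffé lemma, $(\delta,p)\mapsto\partial_\delta f_{\delta,p}$ is continuous into $L^1$. Hence $\nu_{\delta,p}:=(f_{\delta,p}-\varphi)/\delta$ is continuous in $p$ and converges in $L^1$ to $\nu_p$ as $\delta\to0$, uniformly on $\mathcal P$.

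We can thus fix $\eta$ and $\delta_0$ so small that, for $\delta\le\delta_0$, the continuous maps
$$e_\pm(\theta)=G(\nu_{\delta,\,p_\theta\pm\eta})-G(\nu_{p_\theta})$$
satisfy $|e_\pm|\le\theta_0$ on the ball. Brouwer's theorem gives $\theta_\pm$ with $\theta_\pm=-e_\pm(\theta_\pm)$. Take $P_\pm(x)=x+\delta p_{\theta_\pm}(x)$. Then $G(\nu_\pm)=G(\nu_{p_0})$, and the norm bound follows from compactness. ∎

**Lemma 2.** *Let $G$ be flexible and let $\kappa\ge1$ be an integer. Suppose that, for groups made of $a$ and $b$, every $T_{y,I}$ with $1\le|I|<\kappa$ is a linear combination of the coordinates of $G$. Then $\mathfrak R_n(K,m)\ge c\,\omega((S/n)^{1/(2\kappa)})$ for $q\ge q_0$ and $n\ge S$.*

*Proof.* Apply Lemma 1, and set $\lambda=\min(V/2,1/4)$ and $\Delta=\lambda\eta\delta$. The continuous function $z\mapsto\bar h^{-1}(z+\Delta)-\bar h^{-1}(z)$ on $[0,1-\Delta]$ has maximum $\omega(\Delta)$. Choose points $z_+,z_-$ with $0<|z_+-z_-|<\Delta$ at which it is at least $\omega(\Delta)/2$.

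We define two types of state. In type $+$, the mean scores of $(a,b)$ are $(z_++\Delta,z_+)$. In type $-$, they are $(z_-,z_-+\Delta)$. These four values are distinct. We may therefore define a single annotator by
$$h(r,\epsilon)=\bar h(r)+\lambda P_\pm(\epsilon)$$
at the reward of $a$ in type $\pm$, and by $h(r,\epsilon)=\bar h(r)+\lambda\epsilon$ at all other rewards. Up to a common increasing affine map, the scores of $a$ and $b$ in type $\pm$ have densities $\varphi+\delta\nu_\pm$ and $\varphi$. Let $\mu$ be uniform on $\{a,b\}$, and give any other action reward $0$. In either type, every wrong action loses at least $\omega(\Delta)/2$.

By (3), the report probabilities of the two types differ by $O(\delta^\kappa)$. For small $\delta$, they are bounded below, since the report is uniform at $\delta=0$. Bounding the KL divergence by the $\chi^2$ divergence gives a divergence of at most $c'\delta^{2\kappa}$ for every group.

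Let $\rho$ be uniform, and draw the types of the states independently and uniformly. Changing one type changes the law of the dataset by a KL divergence of at most $c'(n/S)\delta^{2\kappa}$. This is at most $1/2$ for $\delta=c(S/n)^{1/(2\kappa)}$ with small $c$. By Pinsker's inequality, any learner then errs at each state with probability at least $1/4$. Its average suboptimality is at least $\omega(\Delta)/8$.

Finally, $\omega$ is nondecreasing and subadditive, so
$$\omega(x')\le(1+x'/x)\,\omega(x)\qquad(x>0,\ x'\ge0).\tag{4}$$
This moves the constant outside $\omega$. ∎

**Lemma 3.** *For finitely many $d\ge1$, let $\mathcal U_d$ be a finite-dimensional space of continuous integrable functions. Suppose that no nonzero $w\in\mathcal U_d$ satisfies $w(-x)=(-1)^{d-1}w(x)$ for all $x$. Then the map with coordinates $\int u^dw$, where $w$ runs over a basis of each $\mathcal U_d$, is flexible.*

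*Proof.* For odd $p$ and $\nu=\nu_p$, the function $u=-p\varphi$ is odd. Thus $\int u^dw=\int_0^\infty u^d\widetilde w$, where $\widetilde w(x)=w(x)+(-1)^dw(-x)$. By hypothesis, $w\mapsto\widetilde w|_{(0,\infty)}$ is injective on $\mathcal U_d$. Hence the vectors
$$\xi(x,y)=\big(d\,y^{d-1}\widetilde w(x)\big)_{d,w},\qquad x>0,\ y\in\mathbb R,$$
span $\mathbb R^D$. Choose a basis $\xi(x_k,y_k)$, $k\le D$. By continuity, we may take the $x_k$ distinct. Choose an odd polynomial $p$ with $u(x_k)=y_k$ for all $k$.

The derivative at $p$ in an odd polynomial direction $\dot p$ is $-\int_0^\infty\dot p(x)\varphi(x)\,\xi(x,u(x))\,dx$. Suppose that $\alpha\in\mathbb R^D$ is orthogonal to all these vectors. Then the odd extension of $\varphi(x)\,\alpha^\top\xi(x,u(x))$ has all moments zero. Its Fourier transform is entire, so the function vanishes. Evaluating at the $x_k$ gives $\alpha=0$. Finitely many directions therefore span $\mathbb R^D$, and they lie together with $p$ in some $\mathcal O_{q_0}$. ∎

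## C Proofs of the Lower Bounds for Human Choice

Consider a group of $a$'s and $b$'s with $d\ge1$ marked positions. If an unmarked position is chosen, then $T_{y,I}=\int u^d\Phi^{K-1-d}\varphi$. If a marked position is chosen, integration by parts gives
$$T_{y,I}=\int u^{d-1}\Phi^{K-d}\nu=-\frac{K-d}{d}\int u^d\Phi^{K-1-d}\varphi,\tag{5}$$
where the right side is read as $0$ when $d=K$.

### C.1 Proof of Theorem 1

For $1\le d<\bar K$, let $\mathcal U_d$ consist of the functions $P(\Phi)\varphi$ with
$$P\in\operatorname{span}\{t^{K-1-d}:\ K\text{ odd},\ d<K\le\bar K\}.$$
Every such $P$ satisfies $P(-t)=(-1)^dP(t)$. The symmetry excluded in Lemma 3 reads $P(1-t)=(-1)^{d-1}P(t)$. Together, these identities give $P(1+t)=-P(t)$, which forces $P=0$.

Lemma 3 therefore applies. Use the two types from the proof of Lemma 2 with $\delta=\delta_0$. By (5), every term of (3) agrees between them for every odd $K\le\bar K$. By (4) and $\omega(1)=1$, both reward gaps are at least $\omega(\Delta)/2\ge\Delta/4=:c$.

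For the last claim, give all states type $+$, or give all states type $-$. The two datasets have the same law, and the two suboptimalities of any policy sum to at least $c$. ∎

### C.2 Proof of Theorem 2

For $1\le d\le K-2$, let $\mathcal U_d$ be spanned by $w=\Phi^{K-1-d}\varphi$. Since $|w(x)|\ne|w(-x)|$ for $x\ne0$, Lemma 3 applies. By (5), Lemma 2 applies with $\kappa=K-1$. For $K=2$, the map is empty and $q_0=1$. ∎

### C.3 Proof of Proposition 1

Let $F(x)=\Phi((x-\gamma)/(1-\delta))$, $M=(F+\Phi)/2$ and $u=\Phi-F$. The smooth function $\Theta(\gamma,\delta)=\int uM^{K-2}dM$ vanishes at the origin, where
$$\partial_\gamma\Theta=\int\varphi^2\Phi^{K-2}>0,\qquad\partial_\delta\Theta=-\int x\varphi^2\Phi^{K-2}<0.$$
The implicit function theorem gives $\gamma(\delta)=c\delta+o(\delta)$ with $c>0$ and $\Theta(\gamma(\delta),\delta)=0$.

Give the two actions the score laws $F=M-u/2$ and $\Phi=M+u/2$, and expand the choice probabilities around $M$. As in (5), the term of order $d<K$ is a multiple of $\int u^dM^{K-1-d}dM$, and the term of order $K$ is zero. Exchanging the two actions changes only the terms of odd order, and the term of order one vanishes. The probabilities therefore change by $O(\delta^3)$, and they do not change at all if $K=3$.

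Use these two assignments as the types in the proof of Lemma 2. Scale the scores by $\lambda$, and place the two means where $\omega(\lambda\gamma)$ is attained. Take $\delta$ to be a small constant for $K=3$, and $\delta=c(S/n)^{1/6}$ for $K\ge4$. ∎

### C.4 Proofs of Theorem 3 and Corollary 1

We add an action $a_0$ with score distribution function $J(x)=\Phi(x+1)$. Let $\mathcal U_{K-1}$ be spanned by $J'$. For $1\le d\le K-2$, put $k=K-1-d$, and let $\mathcal U_d$ consist of the functions
$$w=U_1(\Phi,J)\,\varphi+U_2(\Phi,J)\,J',$$
where $U_1,U_2$ are homogeneous polynomials of degree $k$.

We claim that no nonzero $w$ in these spaces satisfies $|w(x)|=|w(-x)|$ for all $x$. This is clear for $J'$. For $k\ge1$, we compare the two tails as $x\to+\infty$. Write $\bar\Phi=1-\Phi$.

*Left tail.* There are coefficients $\alpha_i,\beta_i$, with $\beta_0=\alpha_{k+1}=0$, such that
$$w(-x)=\sum_{i=0}^{k+1}\bar\Phi(x)^{k+1-i}\bar\Phi(x-1)^i\left[\alpha_i\frac{\varphi(x)}{\bar\Phi(x)}+\beta_i\frac{\varphi(x-1)}{\bar\Phi(x-1)}\right].$$
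Since $\varphi(x)/\bar\Phi(x)=x+o(1)$, the bracket equals $(\alpha_i+\beta_i)x-\beta_i+o(1)$. It is eventually bounded away from zero unless $\alpha_i=\beta_i=0$. If $i_0$ is the largest index with a nonzero pair, then
$$\log|w(-x)|=-(k+1)x^2/2+i_0x+O(\log x).$$

*Right tail.* A nonzero homogeneous polynomial $U(t,t')$ is a power of $t'-t$ times a polynomial that does not vanish at $(1,1)$. Also, $J(x)-\Phi(x)\sim\bar\Phi(x)$. When the two summands of $w(x)$ are nonzero, the logarithms of their absolute values are therefore
$$-i_1x^2/2+O(\log x)\qquad\text{and}\qquad-i_2x^2/2-x+O(\log x)$$
for some integers $i_1,i_2$. One summand dominates, so the coefficient of $x$ in $\log|w(x)|$ is $0$ or $-1$.

Equal tails would force $i_0=0$, that is, $w=\alpha_0\Phi^k\varphi$. This function has $|w(x)|\ne|w(-x)|$ for $x\ne0$, which proves the claim. Lemmas 3 and 1 now give $\nu_\pm$ that match $\int u^dw$ for all $d$ and all $w\in\mathcal U_d$.

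Consider a group with $i$ copies of $a_0$, with $d\ge1$ marked positions, and with $j=K-i-d$ other positions. Depending on which position is chosen, $T_{y,I}$ is one of
$$\int u^d\Phi^{j-1}J^i\varphi,\qquad\int u^d\Phi^jJ^{i-1}J',\qquad-\frac1d\int u^d(\Phi^jJ^i)'.$$
These are all matched or zero, unless $i=0$ and $d=K-1$. Hence a group that contains $a_0$ has the same choice distribution in both types. Every other group has divergence at most $c'\delta^{2K-2}$.

To realize these scores, give $a$, $b$ and $a_0$ the rewards $\frac12\pm\Delta$, $\frac12$ and $\frac12-\lambda$, with $\lambda$, $\Delta$ and $h$ defined as in Lemma 2. Every wrong action loses at least $\Delta$. Let $\mu(a|s)=\mu(b|s)=1/C^\star$, and put the remaining mass on $a_0$. A group avoids $a_0$ with probability $(2/C^\star)^K$. The testing argument of Lemma 2 therefore applies with $\delta=c(S(C^\star)^K/n)^{1/(2K-2)}$. This proves Theorem 3.

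For Corollary 1 with even $K\ge4$, take $\delta=\delta_0$ and use $a$, $b$ and $K-2$ actions with the reward of $a_0$. With odd $K$, use the instances of Theorem 1 with $a$ and $K-1$ actions that have the reward of $b$. In both cases, the two types generate identically distributed data and have disjoint sets of optimal actions, and every wrong action loses a constant. ∎

## D Proofs of the Upper Bounds

Formula (1) for even $K$ is the case $m=1$ of (2), so we treat Theorems 4 and 5 together.

**Lemma 4.** *Let $\kappa$ be odd and $\ell\ge0$. Suppose that the mean scores of $a$ and $b$ satisfy $\Delta:=\bar h_a-\bar h_b\ge0$. Then the quantity in (2) satisfies*
$$\Psi_s(a,b)=-\Psi_s(b,a)\ge c\,\Delta^\kappa.$$

*Proof.* Antisymmetry holds because $\kappa$ is odd. A nonconstant polynomial of $\epsilon$ with a symmetric law has odd degree, so $F_a$ and $F_b$ are continuous and strictly increasing. Put $g(t)=(F_b-F_a)(M^{-1}(t))$.

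Fix $t\in(0,1)$, and let $x=M^{-1}(t)$ and $y=2\bar h_b-M^{-1}(1-t)$. Symmetry of the two score laws gives
$$F_a(y+2\Delta)+F_b(y)=2t=F_a(x)+F_b(x),\qquad g(1-t)=F_a(y+2\Delta)-F_b(y).$$
It follows that
$$e(t):=\frac{g(t)+g(1-t)}2=F_b(x)-F_b(y)=F_a(y+2\Delta)-F_a(x).$$
Considering the cases $y\le x-\Delta$ and $y>x-\Delta$ gives
$$e(t)\ge\min\{F_b(x)-F_b(x-\Delta),\ F_a(x+\Delta)-F_a(x)\}\ge0.\tag{6}$$
For $e\ge0$ and any real $v$, the binomial theorem gives $(e+v)^\kappa+(e-v)^\kappa\ge2e^\kappa$. Pairing $t$ with $1-t$, we obtain
$$\Psi_s(a,b)=\int_0^1g(t)^\kappa\,t^\ell(1-t)^\ell dt\ge\int_0^1e(t)^\kappa\,t^\ell(1-t)^\ell dt.$$

It remains to show that $e(t)\ge c\Delta$ for $t\in[0.4,0.6]$. For such $t$, we have $0.8\le F_a(x)+F_b(x)\le1.2$. If $F_a(x)$ or $F_b(x-\Delta)$ exceeded $0.7$, then $x>\bar h_a$, and this sum would exceed $1.2$. If $F_a(x+\Delta)$ or $F_b(x)$ were below $0.3$, then $x<\bar h_b$, and the sum would be below $0.8$. So each increment in (6) has the form $F(x_0+\Delta)-F(x_0)$ with $F(x_0)\le0.7$ and $F(x_0+\Delta)\ge0.3$.

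Suppose that such an increment is less than $0.2$. Then $F(x_0)>0.1$ and $F(x_0+\Delta)<0.9$. Since $\mathbb P(|\epsilon|>2)<0.05$, the score polynomial crosses the whole interval $[x_0,x_0+\Delta]$ on $[-2,2]$. By equivalence of norms on polynomials, its derivative there is at most $\Lambda_qV$ in absolute value, for some constant $\Lambda_q$. The increment is then at least $\varphi(2)\Delta/(\Lambda_qV)$. As $\Delta\le1$, the increment is at least $c\Delta$ in either case. ∎

**Proof of Theorem 4 and the upper bound in Theorem 5.** Write $C=C^\star$. Fix a state $s$ and condition on its sample count $n_s\ge1$. Let $a^\star=\pi^\star(s)$ and $\mathcal B^0=\{a:\mu(a|s)\ge1/(4C)\}$, so that $|\mathcal B^0|\le4C$.

By Chebyshev's inequality and a union bound, $\max_a|\widehat\mu(a|s)-\mu(a|s)|\le1/(4C)$ except with probability at most $16C^2/n_s$. On this event, $a^\star\in\mathcal B_s\subseteq\mathcal B^0$.

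Let $\xi$ be the largest error in the estimate of $p_s(z)$ over $z\in(\mathcal B^0)^{K'}$. Each such $z$ has expected count at least $\Lambda=n_s(4C)^{-K'}$. By the Chernoff bound, its count is below $\Lambda/2$ with probability at most $e^{-\Lambda/8}$. Applying Hoeffding's inequality conditionally on the actions gives
$$\mathbb P(\xi>x)\le3(4C)^{K'}e^{-\Lambda x^2/8}\qquad(0<x\le1).$$
Hence $\mathbb E\xi\le c'\sqrt{\Gamma/n_s}$, where $\Gamma=C^{K'}\log C$.

On $\mathcal B^0$, we have $|\widehat\Psi_s-\Psi_s|\le2^\kappa\xi$. Lemma 4 gives $\Psi_s(a,a^\star)\le0$ for every $a$. On the event above, therefore,
$$\Psi_s(a^\star,\widehat\pi(s))\le\max_{a\in\mathcal B_s}\widehat\Psi_s(a,\widehat\pi(s))+2^\kappa\xi\le\max_{a\in\mathcal B_s}\widehat\Psi_s(a,a^\star)+2^\kappa\xi\le2^{\kappa+1}\xi.$$
Let $\Delta_s\le1$ be the gap in mean score between $a^\star$ and $\widehat\pi(s)$. On this event, Lemma 4 gives $\Delta_s\le c'\xi^{1/\kappa}$. Using Jensen's inequality, $K'\ge2$ and $\Delta_s\le1$, we obtain
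$$\mathbb E[\Delta_s\mid n_s]\le c'\big(\Gamma/(n_s+1)\big)^{1/(2\kappa)}.$$
This bound also holds for $n_s=0$.

Since $\mathbb E[1/(n_s+1)]\le1/(n\rho(s))$, Jensen's inequality gives $\sum_s\rho(s)\,\mathbb E\Delta_s\le c'x$ with $x=(S\Gamma/n)^{1/(2\kappa)}$. Finally, by (4),
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\le\sum_s\rho(s)\,\mathbb E\,\omega(\Delta_s)\le(1+c')\,\omega(x).\qquad∎$$

Corollary 2 follows from Theorem 4, Proposition 1 and the case $K=2$ of Appendix C.2.

## E Proof of the Lower Bound in Theorem 5

If $\kappa=1$, apply Lemma 2 with the empty map. Otherwise, for $1\le d<\kappa$, set $L=L_d=N-d+1$ and
$$\mathcal W_d=\{t_1^{L}\,P(t_1,\dots,t_d):\ P\text{ a polynomial of total degree at most }m-1\}.$$
Since $d\le\kappa-1\le K-2m+1$ and $\kappa$ is odd,
$$L\ge m,\quad\text{and }L=m\text{ only if }d\text{ is even}.\tag{7}$$
For $W\in\mathcal W_d$, define
$$G_W(\nu)=\int_{x_1<\dots<x_d}W(\Phi(x_1),\dots,\Phi(x_d))\prod_{k=1}^d\nu(x_k)\,dx.$$
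Let $G$ have the coordinates $G_W$, where $W$ runs over a basis of each $\mathcal W_d$. We verify the two hypotheses of Lemma 2.

### E.1 The low-order terms are determined by $G$

Fix a report $y$ and a marked set $I$ of size $d<\kappa$. Let $\tau$ be the score of the $m$-th reported position. Suppose that $i$ of the $N$ unreported positions are marked. Since $\int\nu=0$, we may integrate each of these $i$ coordinates over $(\tau,\infty)$ instead of $(-\infty,\tau)$, at the cost of a sign. All marked coordinates are now at least $\tau$.

Split the resulting region according to the total order of the coordinates. In each part, at least $L$ unmarked coordinates lie below all the marked ones:

- If the $m$-th reported position is marked, there are at least $N-i$ of them, and $i\le d-1$.
- If it is unmarked, there are at least $N-i+1$ of them, and $i\le d$.

Let $t_1<\dots<t_d$ be the images under $\Phi$ of the marked coordinates, and put $t_0=0$ and $t_{d+1}=1$. Integrating out the unmarked coordinates gives
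$$\prod_{k=0}^d\frac{(t_{k+1}-t_k)^{n_k}}{n_k!},\qquad\text{with}\quad n_0\ge L,\quad\sum_kn_k=K-d=L+m-1.$$
This polynomial belongs to $\mathcal W_d$. Thus $T_{y,I}$ is a linear combination of the coordinates of $G$.

### E.2 A polynomial lemma

For $t=(t_1,\dots,t_d)$, write $1-t=(1-t_1,\dots,1-t_d)$.

**Lemma 5.** *Let $1\le d<\kappa$ and $0\ne W\in\mathcal W_d$. Let $Q(t)$ be $W(t)$ plus a signed sum of terms $W(t_{\sigma(1)},\dots,t_{\sigma(d)})$ over permutations with $\sigma(1)\ne1$. Then $Q(t)-(-1)^dQ(1-t)$ is not constant.*

*Proof.* Grouping the terms by $\sigma(1)$ gives $Q=\sum_it_i^LB_i$, with $\deg B_i\le m-1$ and $B_1\ne0$. Let $k$ be the maximum, over the nonzero $B_i$, of the total degree of $B_i$ in the variables other than $t_i$. Choose $i$ and a monomial $t^\alpha$ that attain it, so that $\alpha_i=0$ and $|\alpha|=k$. The coefficient of $t^\alpha$ in $B_i$ is a nonzero polynomial $\beta(t_i)$ of degree at most $m-1-k$.

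The operator $\partial_i^{k+1}\partial^\alpha$ annihilates $t_j^LB_j$ for $j\ne i$, because these terms have degree at most $k$ in $t_i$. It therefore maps $Q$ to
$$H(t_i)=\alpha!\,\partial_i^{k+1}\big(t_i^L\beta(t_i)\big).$$
Since $L\ge m\ge k+1$, the polynomial $H(x)$ is nonzero. It is divisible by $x^{L-k-1}$ and has degree at most $L+m-2k-2$.

Suppose that $Q(t)-(-1)^dQ(1-t)$ is constant. The operator has odd order $2k+1$, so $H(x)=(-1)^{d+1}H(1-x)$. Thus $(x(1-x))^{L-k-1}$ divides $H$. Comparing degrees gives $L\le m$, so $L=m$ and $H$ is a constant multiple of $(x(1-x))^{L-k-1}$. Then $H(x)=H(1-x)$, so $d$ is odd. This contradicts (7). ∎

### E.3 The map $G$ is flexible

We use three standard facts.

1. *Chow's theorem.* If a set $\mathcal V$ generates the Lie algebra of a connected Lie group, then every group element is a finite product of elements $\exp(\gamma v)$ with $v\in\mathcal V$ and $\gamma\in\mathbb R$.
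2. *Krull dimension.* A strictly decreasing chain of prime ideals in $\mathbb R[z_1,\dots,z_D]$ has at most $D+1$ members.
3. *Jacobian criterion.* If $D$ real polynomials are algebraically independent, their Jacobian has rank $D$ at some real point.

Let $E$ be the space of even functions in $L^1_0$. We first show that a polynomial $\Pi$ with $\Pi(G(\nu))=0$ for all $\nu\in E$ must be zero.

Let $v(t)=(1,t,\dots,t^{K-1})$, and work in the tensor algebra of $\mathbb R^K$ truncated above level $\kappa-1$. Each $W\in\mathcal W_d$ defines a linear functional on level $d$ by
$$\langle W,v(t_1)\otimes\dots\otimes v(t_d)\rangle=W(t_1,\dots,t_d),$$
which we extend by zero to the other levels. Let $*$ be the linear map that reverses products and satisfies $v(t)^*=v(1-t)$. Let $\mathfrak g$ be the Lie algebra generated by the vectors $v(t)$. Let $\mathfrak g_0$ be the subspace of $\mathfrak g$ on which the first coordinate at level one vanishes.

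Take $0<t_1<\dots<t_j<1/2$ and reals $\gamma_1,\dots,\gamma_j$ with sum zero. Form $\nu\in E$ from narrow bumps of mass $\gamma_k$ at the points $\pm\Phi^{-1}(t_k)$. An ordered $i$-fold integral over one bump equals $\gamma_k^i/i!$. As the widths tend to zero,
$$G_W(\nu)\to\langle W,gg^*\rangle,\qquad g=e^{\gamma_1v(t_1)}\cdots e^{\gamma_jv(t_j)}.$$
Thus $\Pi$ vanishes at $(\langle W,gg^*\rangle)_W$. This identity is polynomial in the $t_k$, so it holds for all real $t_k$.

By Chow's theorem, every $e^Z$ with $Z\in\mathfrak g$ is a product of this form for some real $\gamma_k$. The sum $\sum_k\gamma_k$ is the first coordinate of $Z$ at level one. Hence $\Pi$ vanishes on the image of the map
$$\mathfrak g_0\to\mathbb R^D,\qquad Z\mapsto\big(\langle W,e^Ze^{Z^*}\rangle\big)_W.$$
The derivative of this map at zero is $Z\mapsto(\langle W,Z+Z^*\rangle)_W$, which acts on each level separately. If it were not surjective, some nonzero $W\in\mathcal W_d$ would satisfy $\langle W,Z+Z^*\rangle=0$ for all $Z\in\mathfrak g_0$. We rule this out in two cases.

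- For $d=1$, take $Z=v(t)-v(0)$. Then $W(t)+W(1-t)$ is constant, contrary to Lemma 5.
- For $d\ge2$, take $Z(t)=[\cdots[v(t_1),v(t_2)],\dots,v(t_d)]$ and $Q(t)=\langle W,Z(t)\rangle$. The only word in this bracket that begins with $v(t_1)$ is $v(t_1)\otimes\dots\otimes v(t_d)$, so $Q$ has the form in Lemma 5. Since $Z(t)^*=(-1)^{d-1}Z(1-t)$, we get $Q(t)-(-1)^dQ(1-t)=0$, again contrary to Lemma 5.

The derivative is therefore surjective. The image has nonempty interior, and $\Pi=0$.

It remains to pass from $E$ to polynomial noise. The Hermite polynomials satisfy $-(\mathrm{He}_k\varphi)'=\mathrm{He}_{k+1}\varphi$, and polynomials are dense in $L^1(\varphi)$. Hence the functions $\nu_p$ with $p$ odd are dense in $E$.

Let $\mathfrak p_q$ be the ideal of polynomials $\Pi$ with $\Pi(G(\nu_p))=0$ for all $p\in\mathcal O_q$. It is prime, being the kernel of a homomorphism into a polynomial ring. These ideals decrease with $q$. By density and continuity, any element of their intersection vanishes on $G(E)$, so the intersection is zero. By the second fact, $\mathfrak p_{q_0}=0$ for some $q_0$. By the third, $G$ is flexible. Lemma 2 now gives the lower bound. ∎
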